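# Correlated solutions for mean field games with frequent moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite state, discrete time mean field game with bounded Lipschitz data, we ask what a mediator who recommends restricted strategies can achieve when the players move frequently and may deviate progressively. Suppose that the action set is compact and convex, the rates are affine and the running cost is strongly convex in the action, and a mixed Lipschitz bound holds. We prove that, for all sufficiently small time steps, the correlated solutions are exactly the lotteries over ordinary mean field game solutions. For finite action sets, we obtain an approximate version after a small random perturbation of the costs. Two-state examples show that both conclusions fail against restricted deviations.

## 1. Introduction

We study the correlated solutions of Bonesini, Campi and Fischer [3] when the horizon is divided into many short periods.

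Mean field games (MFGs), which go back to [9] and [12], describe large symmetric games through a representative player and a flow of measures. An ordinary MFG solution is the counterpart of a Nash equilibrium. In a correlated equilibrium [1], the players instead follow private recommendations drawn by a mediator. A mediator can always run a lottery over Nash equilibria, and the interest of the concept lies in doing something else.

Correlated solutions for MFGs were defined by Campi and Fischer [6]; see [14] for a related notion. Before the game starts, each player is recommended a *restricted* strategy, which is a function of time and her own state. In [6], deviations are restricted as well. In [3], they are *progressive*: the deviating player also watches the flow of measures. That paper gives a two-period example in which solutions other than lotteries survive this stronger test. In continuous time, the works [4, 5] treat coarse correlated solutions, where a deviating player sees neither the recommendation nor the flow. Such solutions can be abundant.

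Here, we ask whether the mediator of [3] can do more than run a lottery when moves are frequent. We measure the difference by the *regret*, which is the expected gain of a player who is told the whole flow in advance. It vanishes exactly for lotteries. Let $h$ be the time step. The data are bounded and Lipschitz in the measure, and the total duration is bounded. We prove the following.

- Let the action set be compact and convex, the rates affine and the running cost strongly convex in the action, with the Lipschitz bounds in (A2). Below a positive threshold for $h$, every correlated solution is exactly a lottery, and every $\varepsilon$-correlated solution has regret $O(\varepsilon)$ (Theorem 6.1). The same description holds for limits of $N$-player correlated equilibria with restricted recommendations (Corollary 6.3).
- Let the action set be finite, as in [3], and perturb the running costs by independent uniform variables of size $\sigma$. On average over the perturbation, the largest regret of a correlated solution is $O((h/\sigma^2)^{1/4}\log(2/h))$ (Theorem 6.4). Without the perturbation, the regret can stay bounded away from zero (Proposition 7.2).
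- In a quadratic two-state game, we determine exactly when there are solutions with interior actions that are not lotteries (Proposition 7.1). Against restricted deviations, *one* eigenvalue of the best response matrix must exceed one. Against progressive deviations, *all* of them must.

The mechanism behind the first result is as follows. By convexity, a player who could imitate the average behavior of the population would save an amount proportional to the dispersion of the recommendations. The flow reveals the effect of that behavior one period late. The delay costs at most a constant times $h$ times her mean square uncertainty about the flow. But she has been told a whole strategy, and can compute the flow that would result if everybody used it. Her uncertainty is therefore itself bounded by the dispersion. For small $h$, the dispersion must vanish.

The closest results we know of that reduce correlated equilibria to mixtures of Nash equilibria concern static games. They assume a convex potential for the costs or a monotonicity condition [10, 15, 17]. We need neither, nor a short horizon, and the MFG may have several solutions.

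Some of our ingredients are classical. Averaging the controls is a Markovian projection [7], which Lacker [11] used to study weak MFG solutions. Those solutions allow recommendations that react to the flow, and our results do not apply to them. The idea that a public aggregate forces agreement is due to McKelvey and Page [13]. Our random perturbations are in the spirit of [8, 16], and the covariance computation in Section 7 follows the approach of Bergemann and Morris [2] to static quadratic games.

Section 2 fixes the notation. Sections 3 and 4 describe the $N$-player game and the mean field game, and Section 5 studies the best deviation. The main results are in Section 6 and the examples in Section 7. Appendix A contains two routine proofs.

## 2. Preliminaries and notation

The state space $\mathcal X$ is finite, the action set $\Gamma$ is a non-empty compact subset of a Euclidean space, and $\mathfrak m_0\in\mathcal P(\mathcal X)$ is the initial distribution. There are $T$ periods of length $h\in(0,1]$, with $Th\le\tau$. Sums $\sum_t$ run over $\{0,\dots,T-1\}$, and $x^{(t)}=(x_0,\dots,x_t)$.

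We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the $\ell^1$-norm on $\mathbb R^{\mathcal X}$. A *flow* is an element $m$ of $\mathcal P(\mathcal X)^{T+1}$, and $\|m-m'\|_T=\max_{t\le T}\|m_t-m'_t\|$.

Suppose that a player is in state $x$ at time $t$ and chooses action $a$, while the population has distribution $m$. She pays $hf_t(x,m,a)$, and her next state has law
$$\delta_x+h\,q_t(x,m,a)\in\mathcal P(\mathcal X).$$
The terminal cost is $F(x,m)$. For $h=1$ and finite $\Gamma$, this is the model of [3], written in terms of transition probabilities. We always assume:

**(A1)** The functions $q,f,F$ are continuous and $K$-Lipschitz in $m$, and $\|q\|,|f|,|F|\le K$.

Constants $C$ may change from line to line. They depend only on $|\mathcal X|$, $K$, $\tau$ and, where relevant, on $|\Gamma|$ or on the constant $\kappa$ of (A2). They never depend on $T$ or $h$.

Let $\mathcal R$ be the compact set of *restricted strategies* $\varphi=(\varphi_t)_{t<T}$, with $\varphi_t:\mathcal X\to\Gamma$. The state distribution of a player who uses $\varphi$ against a flow $m$ is $\ell=\ell^{\varphi,m}$, where
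$$\ell_0=\mathfrak m_0,\qquad \ell_{t+1}=\ell_t+h\sum_x\ell_t(x)\,q_t(x,m_t,\varphi_t(x)).$$
Her cost is
$$j(\varphi,m)=h\sum_{t,x}\ell_t(x)f_t(x,m_t,\varphi_t(x))+\ell_T\cdot F(\cdot,m_T),$$
and we set $j^*(m)=\min_\varphi j(\varphi,m)$.

For $\pi\in\mathcal P(\mathcal R)$, the equations $m_t=\int\ell_t^{\varphi,m}\pi(d\varphi)$ determine a flow $m^\pi$ recursively. We write $m^\varphi$ when $\pi=\delta_\varphi$. Thus $m^\varphi$ is the flow that results when everybody uses $\varphi$.

For $v\in\mathbb R^{\mathcal X}$, define
$$H_t(x,m,a,v)=f_t(x,m,a)+q_t(x,m,a)\cdot v,\qquad H^*_t=\min_{a\in\Gamma}H_t,\qquad g_t=H_t-H_t^*\ge0.$$
Fix a Borel selection $a^*_t(x,m,v)$ of minimizers. The value function against a flow $m$ is given by
$$u^m_T=F(\cdot,m_T),\qquad u^m_t=u^m_{t+1}+hH_t^*(\cdot,m_t,u^m_{t+1}).$$
It takes values in $\mathcal V=[-K(1+\tau),K(1+\tau)]^{\mathcal X}$. The strategy $\psi^m_t(x)=a_t^*(x,m_t,u^m_{t+1})$ is optimal against $m$. By (A1), $H_t$ and $H^*_t$ are bounded by $C$ and $C$-Lipschitz in $(m,v)\in\mathcal P(\mathcal X)\times\mathcal V$.

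**Lemma 2.1.** *Let $\varphi,\psi\in\mathcal R$, let $m,m'$ be flows, and put $\ell=\ell^{\varphi,m}$.*

*(i) $|j(\varphi,m)-j(\varphi,m')|+\max_t|u^m_t-u^{m'}_t|\le C\|m-m'\|_T$.*

*(ii) $\|m-m^\varphi\|_T\le C\|m-\ell\|_T$.*

*(iii) $\|\ell-\ell^{\psi,m}\|_T\le h\sum_{t,x}\ell_t(x)\,\|q_t(x,m_t,\varphi_t(x))-q_t(x,m_t,\psi_t(x))\|$.*

*(iv) Given any vectors $Y_0,\dots,Y_{T-1}$, set $V_T=F(\cdot,m_T)$ and $V_t=Y_t+hH_t^*(\cdot,m_t,Y_t)$. Then*
$$j(\varphi,m)=\mathfrak m_0\cdot V_0+h\sum_{t,x}\ell_t(x)\,g_t(x,m_t,\varphi_t(x),Y_t)+\sum_t\ell_{t+1}\cdot(V_{t+1}-Y_t).$$

The proof is in Appendix A.

## 3. The N-player game

The mediator draws $(\Phi^1,\dots,\Phi^N)$ from a distribution $\gamma^N\in\mathcal P(\mathcal R^N)$ and shows $\Phi^i$ to player $i$. The initial states are i.i.d. with law $\mathfrak m_0$, independently of the recommendations.

Let $X^i_t$ be the state of player $i$, and let $\mu^{i,N}_t$ be the empirical measure of the other players' states. Given the past, the players move independently, and the transition law and costs of player $i$ are evaluated at $\mu^{i,N}_t$.

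**Definition 3.1.** A *strategy modification* is a family of Borel functions $w_t(\varphi,x^{(t)},m^{(t)})$ with values in $\Gamma$. We call $\gamma^N$ an *$\varepsilon$-correlated equilibrium* if no player $i$ can lower her expected cost by more than $\varepsilon$ by playing $w_t(\Phi^i,X^{i,(t)},\mu^{i,N,(t)})$ while the others follow their recommendations.

In [3], the deviating player may also randomize, which can only make the equilibrium condition stronger. The equilibria constructed there have restricted recommendations, as here.

## 4. The mean field game

A *correlated suggestion* is a distribution $\rho\in\mathcal P(\mathcal R\times\mathcal P(\mathcal X)^{T+1})$. Let $(\Phi,\mu)$ have law $\rho$. Conditionally on $(\Phi,\mu)$, the representative player starts from $\mathfrak m_0$ and moves against the flow $\mu$. Under a modification $w$, she plays $w_t(\Phi,X^{(t)},\mu^{(t)})$ and has expected cost $J(\rho,w)$. If she follows the recommendation, her cost is $\mathbb E\,j(\Phi,\mu)$.

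**Definition 4.1.** We call $\rho$ an *$\varepsilon$-correlated solution* if:

**(Opt)** $\mathbb E\,j(\Phi,\mu)\le J(\rho,w)+\varepsilon$ for every strategy modification $w$;

**(Con)** $\mu_t=\mathbb E[\ell_t^{\Phi,\mu}\mid\mu]$ for every $t$.

For $\varepsilon=0$, we speak of a *correlated solution*; this is [3, Definition 4.3]. If (Opt) is required only for $w_t$ depending on $(\varphi,x_t)$, we speak of a solution *against restricted deviations*, as in [6].

An *ordinary MFG solution* is a $\pi\in\mathcal P(\mathcal R)$ concentrated on the minimizers of $j(\cdot,m^\pi)$. The pure ones form the set
$$\mathcal E=\{\varphi\in\mathcal R:\ j(\varphi,m^\varphi)=j^*(m^\varphi)\}.$$

**Definition 4.2.** Let $\rho$ satisfy (Con). Its *regret* is
$$\operatorname{Reg}(\rho)=\mathbb E\,[\,j(\Phi,\mu)-j^*(\mu)\,].$$
We call $\rho$ a *lottery* if $\operatorname{Reg}(\rho)=0$.

**Remark 4.3.** Let $\pi_m$ be the conditional law of $\Phi$ given $\mu=m$. Condition (Con) says that $m=m^{\pi_m}$ for almost every $m$. Hence $\rho$ is a lottery exactly when almost every $\pi_m$ is an ordinary MFG solution. In general, the regret is the average amount by which $\pi_m$ fails to be optimal against its own flow. Every lottery is a correlated solution, because $J(\rho,w)\ge\mathbb E\,j^*(\mu)$ by dynamic programming conditionally on $(\Phi,\mu)$.

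We use the public filtration $\mathcal F_t^\mu=\sigma(\mu^{(t)})$ and the private filtration $\mathcal G_t=\sigma(\Phi,\mu^{(t)})$. A *random strategy* is an $\mathcal R$-valued Borel function $\Theta$ of $(\Phi,\mu)$. If $\Theta_t$ is $\mathcal G_t$-measurable for each $t$, then playing $\Theta_t(X_t)$ is a strategy modification with cost $\mathbb E\,j(\Theta,\mu)$. Thus (Opt) implies
$$\mathbb E\,j(\Phi,\mu)\le\mathbb E\,j(\Theta,\mu)+\varepsilon\quad\text{for every }(\mathcal G_t)\text{-adapted }\Theta.\tag{4.1}$$
The estimates of Section 6 use (Opt) only through (4.1).

## 5. The value of the best deviation

Let $(\mathcal F_t)$ be either $(\mathcal F_t^\mu)$ or $(\mathcal G_t)$. Define $V_T=F(\cdot,\mu_T)$ and, backwards in time,
$$Y_t=\mathbb E[V_{t+1}\mid\mathcal F_t],\qquad V_t=Y_t+hH^*_t(\cdot,\mu_t,Y_t),\qquad Z_t=V_{t+1}-Y_t.$$
Both $V_t$ and $Y_t$ take values in $\mathcal V$. The $Z_t$ are martingale differences, and they represent the news that arrives in each period. Put
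$$\Theta^*_t(x)=a_t^*(x,\mu_t,Y_t),\qquad v^*=\mathbb E[\mathfrak m_0\cdot V_0].$$
By Lemma 2.1(iv), every random strategy $\Theta$, adapted or not, satisfies
$$\mathbb E\,j(\Theta,\mu)=v^*+h\,\mathbb E\sum_{t,x}\ell^{\Theta,\mu}_t(x)\,g_t(x,\mu_t,\Theta_t(x),Y_t)+\sum_t\mathbb E\big[\ell^{\Theta,\mu}_{t+1}\cdot Z_t\big].\tag{5.1}$$

If $\Theta$ is $(\mathcal F_t)$-adapted, then $\ell^{\Theta,\mu}_{t+1}$ is $\mathcal F_t$-measurable and the last sum vanishes. So $v^*$ is the minimal cost of an adapted strategy, and $\Theta^*$ attains it. In particular, (4.1) gives
$$\mathbb E\,j(\Phi,\mu)\le v^*+\varepsilon.\tag{5.2}$$

The next estimate is where we use that the whole strategy is revealed at time zero.

**Proposition 5.1.** *For either filtration, $\sum_t\mathbb E|Z_t|^2\le C$. For the private filtration,*
$$\sum_t\mathbb E|Z_t|^2\le C\,\mathbb E\|\mu-m^\Phi\|_T^2.$$

*Proof.* By orthogonality, $\sum_t\mathbb E|Z_t|^2=\mathbb E|\sum_tZ_t|^2$. The first claim follows from $Z_t=V_{t+1}-V_t+hH^*_t(\cdot,\mu_t,Y_t)$.

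For the second, let $r=\|\mu-m^\Phi\|_T$ and $e_t=V_t-u_t^{m^\Phi}$. The vectors $u_t^{m^\Phi}$ are $\mathcal G_0$-measurable. Subtracting the two recursions, we get
$$e_t=\mathbb E[e_{t+1}\mid\mathcal G_t]+hb_t,\qquad |b_t|\le C\big(r+|\mathbb E[e_{t+1}\mid\mathcal G_t]|\big),\qquad |e_T|\le Cr.$$
Gronwall's lemma in $L^2$ yields $\mathbb E|e_t|^2+\mathbb E|b_t|^2\le C\,\mathbb E r^2$. Moreover,
$$Z_t=e_{t+1}-\mathbb E[e_{t+1}\mid\mathcal G_t]=e_{t+1}-e_t+hb_t.$$
Hence $\sum_tZ_t=e_T-e_0+h\sum_tb_t$, whose second moment is at most $C\,\mathbb E r^2$. ∎

## 6. Correlated solutions for small time steps

### 6.1. Strongly convex costs

Our first result requires the following assumption.

**(A2)** The set $\Gamma$ is convex, $q$ is affine and $K$-Lipschitz in $a$, and $a\mapsto f_t(x,m,a)-\frac\kappa2|a|^2$ is convex for some $\kappa>0$. The differences $f_t(x,m,a)-f_t(x,m,b)$ and $q_t(x,m,a)-q_t(x,m,b)$ are $K|a-b|$-Lipschitz in $m$.

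Under (A2), we have
$$g_t(x,m,a,v)\ge\tfrac\kappa2\,|a-a_t^*(x,m,v)|^2.\tag{6.1}$$

**Theorem 6.1.** *Assume (A1) and (A2). There are $h_0>0$ and $C$, depending only on $|\mathcal X|,K,\tau,\kappa$, such that for $h\le h_0$ every $\varepsilon$-correlated solution $\rho$ satisfies*
$$\mathbb E\|\mu-m^\Phi\|_T^2+\operatorname{Reg}(\rho)\le C\varepsilon.$$
*In particular, for $h\le h_0$, the correlated solutions are exactly the laws of $(\Phi,m^\Phi)$, where $\Phi$ is a random element of $\mathcal E$.*

*Proof.* We work with the private filtration. Write $\ell=\ell^{\Phi,\mu}$ and $U=\mathbb E\|\mu-m^\Phi\|_T^2$.

*Step 1: the average recommendation.* On $\{\mu_t(x)>0\}$, set
$$\bar\Phi_t(x)=\frac{\mathbb E[\ell_t(x)\Phi_t(x)\mid\mu]}{\mu_t(x)}.$$
Elsewhere, let $\bar\Phi_t(x)$ be a fixed action. By (Con) and convexity, $\bar\Phi_t(x)\in\Gamma$. Condition the recursion for $\ell$ on $\mu$. Since $q$ is affine in the action, we obtain
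$$\mu_{t+1}=\mu_t+h\sum_x\mu_t(x)\,q_t(x,\mu_t,\bar\Phi_t(x)),\tag{6.2}$$
that is, $\ell^{\bar\Phi,\mu}=\mu$. Define the dispersion
$$D=h\,\mathbb E\sum_{t,x}\ell_t(x)\,|\Phi_t(x)-\bar\Phi_t(x)|^2<\infty.$$
By (Con), the expected terminal costs of $\Phi$ and $\bar\Phi$ agree. We apply Jensen's inequality to the convex function $f-\frac\kappa2|a|^2$, conditionally on $\mu$ and with weights $\ell_t(x)$. This gives
$$\mathbb E\,j(\Phi,\mu)\ge\mathbb E\,j(\bar\Phi,\mu)+\tfrac\kappa2D.\tag{6.3}$$
By Lemma 2.1(ii) and (iii),
$$\|\mu-m^\Phi\|_T\le C\|\ell^{\bar\Phi,\mu}-\ell\|_T\le Ch\sum_{t,x}\ell_t(x)|\Phi_t(x)-\bar\Phi_t(x)|.$$
The Cauchy–Schwarz inequality then yields
$$U\le CD.\tag{6.4}$$

*Step 2: the gain from anticipation.* The strategy $\bar\Phi$ need not be adapted, so it may cost less than $v^*$. We bound the difference. The vector
$$\hat\mu_{t+1}=\mu_t+h\sum_x\mu_t(x)\,q_t(x,\mu_t,\Theta_t^*(x))$$
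is $\mathcal G_t$-measurable, so $\mathbb E[\hat\mu_{t+1}\cdot Z_t]=0$. Put $d_t(x)=|\bar\Phi_t(x)-\Theta_t^*(x)|$. By (6.2),
$$\mathbb E[\mu_{t+1}\cdot Z_t]=\mathbb E[(\mu_{t+1}-\hat\mu_{t+1})\cdot Z_t]\ge-Kh\,\mathbb E\sum_x\mu_t(x)\,d_t(x)\,|Z_t|.$$
Apply (5.1) to $\bar\Phi$, and use (6.1) and Proposition 5.1:
$$\begin{aligned}\mathbb E\,j(\bar\Phi,\mu)&\ge v^*+h\,\mathbb E\sum_{t,x}\mu_t(x)\Big(\tfrac\kappa2d_t(x)^2-Kd_t(x)|Z_t|\Big)\\&\ge v^*-\frac{K^2h}{2\kappa}\sum_t\mathbb E|Z_t|^2\ \ge\ v^*-ChU.\end{aligned}\tag{6.5}$$

*Step 3: the dispersion is small.* Combining (5.2), (6.3), (6.4) and (6.5), we find a constant $C_1$ such that
$$\tfrac\kappa2D\le\varepsilon+C_1hD.$$
For $h\le h_0:=\kappa/(4C_1)$, this gives $D\le4\varepsilon/\kappa$. Hence $U\le C\varepsilon$.

*Step 4: the regret.* We claim that, for any two flows,
$$j(\psi^{m'},m)-j^*(m)\le C\|m-m'\|_T^2.\tag{6.6}$$
Fix $t$ and $x$, and put $a=\psi^m_t(x)$ and $a'=\psi^{m'}_t(x)$. Consider
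$$G=g_t(x,m_t,a',u^m_{t+1})+g_t(x,m'_t,a,u^{m'}_{t+1}).$$
By (6.1), $G\ge\kappa|a-a'|^2$. On the other hand, $G$ is the difference between the values of $H_t(x,\cdot,a',\cdot)-H_t(x,\cdot,a,\cdot)$ at $(m_t,u^m_{t+1})$ and at $(m'_t,u^{m'}_{t+1})$. By (A2) and Lemma 2.1(i), $G\le C|a-a'|\,\|m-m'\|_T$. It follows that $G\le C\|m-m'\|_T^2$. Lemma 2.1(iv) with $Y_t=u^m_{t+1}$ now proves (6.6).

The strategy $\psi^{m^\Phi}$ is a function of $\Phi$, and hence adapted. By (4.1) and (6.6), $\operatorname{Reg}(\rho)\le\varepsilon+CU\le C\varepsilon$.

For $\varepsilon=0$, we get $\mu=m^\Phi$ and $\Phi\in\mathcal E$ almost surely. Conversely, any such law satisfies (Con) and has zero regret, so Remark 4.3 applies. ∎

The theorem carries over, with an error, to finite games obtained by discretizing the actions.

**Corollary 6.2.** *In the setting of Theorem 6.1, let $h\le h_0$ and suppose that $f-\frac K2|a|^2$ is concave in $a$. Let $\Gamma'\subset\Gamma$ be finite, and suppose that every $a\in\Gamma$ is a convex combination of points of $\Gamma'$ within distance $\eta$ of $a$. Then every correlated solution of the game with action set $\Gamma'$ has regret at most $C\eta^2$.*

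*Proof.* The assumptions give $\min_{a\in\Gamma'}g_t(x,m,a,v)\le K\eta^2/2$. By (5.1), some $\Gamma'$-valued adapted strategy costs at most $v^*+\tau K\eta^2/2$, where $v^*$ refers to $\Gamma$ and the private filtration. So (4.1) holds in the game with action set $\Gamma$, with $\varepsilon=\tau K\eta^2/2$, and the proof of Theorem 6.1 applies. The regret relative to $\Gamma'$ is at most the regret relative to $\Gamma$. ∎

We now return to the $N$-player game. The passage to the limit follows the pattern of [6, Section 6].

**Corollary 6.3.** *Fix a game satisfying (A1), (A2) and $h\le h_0$. Let $\gamma^N\in\mathcal P(\mathcal R^N)$ be $\varepsilon_N$-correlated equilibria, not necessarily symmetric, with $\varepsilon_N\to0$. Let $I$ be a player chosen uniformly and independently. Then every weak limit point of the laws of $(\Phi^I,\mu^{I,N})$ is the law of $(\Phi,m^\Phi)$ for some random element $\Phi$ of $\mathcal E$. Every limit point of the players' average cost lies in the convex hull of $\{j^*(m^\varphi):\varphi\in\mathcal E\}$.*

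*Proof.* Let $\pi^N=\frac1N\sum_i\delta_{\Phi^i}$, and let $\rho^N$ be the law of $(\Phi^I,m^{\pi^N})$. By Lemma A.1, these laws have the same limit points as those in the statement. Let $\rho$ be one of them.

For every continuous function $\chi$, the definition of $m^\pi$ gives $\int\chi(m)(\ell_t^{\varphi,m}-m_t)\,d\rho^N=0$. This identity passes to the limit, so $\rho$ satisfies (Con).

Let $\Theta(\varphi,m)$ be adapted and continuous. We average the equilibrium inequalities for this deviation over the players and use Lemma A.1. In the limit, this gives (4.1) for $\Theta$, with $\varepsilon=0$.

For a general adapted $\Theta$, approximate each $\Theta_t$ in $L^1(\rho)$ by continuous functions of $(\varphi,m^{(t)})$, and project them onto the convex set $\Gamma$. As $j$ is bounded and continuous, (4.1) follows for $\Theta$.

The proof of Theorem 6.1 therefore applies to $\rho$. Along the subsequence, the average cost converges to $\int j\,d\rho$ by Lemma A.1. ∎

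### 6.2. Finite action sets

Let $\Gamma$ now be any finite set. Given $\sigma\in(0,1]$, draw independent variables $\zeta_t(x,a)$ uniformly from $[-\sigma,\sigma]$. The *perturbed game* has running cost $f_t(x,m,a)+\zeta_t(x,a)$. The perturbation is drawn once and is known to the mediator and to all players. We write $\mathbf E$ for expectation over $\zeta$.

**Theorem 6.4.** *Assume (A1), with $\Gamma$ finite. There is a random variable $\Xi=\Xi(\zeta)$ such that every correlated solution of the perturbed game has regret at most $\Xi$, and*
$$\mathbf E\,\Xi\le C\,(h/\sigma^2)^{1/4}\log(2/h).$$

*Proof.* The perturbed game satisfies (A1) with $K+1$ in place of $K$, and we use this constant. Regrets are bounded by $C$, so we may assume $h\le\sigma^2$.

Fix $\zeta$ and a correlated solution $\rho$. We work with the public filtration, so that $\Theta^*$ and $Z$ are functions of $\mu$. Write $\ell=\ell^{\Phi,\mu}$.

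*Step 1: recommendations are nearly optimal under public information.* By (Con), $\|\mu_{t+1}-\mu_t\|\le Ch$ and
$$\mathbb E[\ell_{t+1}\cdot Z_t]=\mathbb E[\mu_{t+1}\cdot Z_t]=\mathbb E[(\mu_{t+1}-\mu_t)\cdot Z_t]\ge-Ch\,\mathbb E|Z_t|.$$
Proposition 5.1 and the Cauchy–Schwarz inequality give $h\sum_t\mathbb E|Z_t|\le C\sqrt h$. From (5.1) with $\Theta=\Phi$, and from (5.2), we obtain
$$h\,\mathbb E\sum_{t,x}\ell_t(x)\,g_t(x,\mu_t,\Phi_t(x),Y_t)\le C\sqrt h.\tag{6.7}$$

*Step 2: disagreement controls the regret.* Let
$$\Delta=h\,\mathbb E\sum_{t,x}\ell_t(x)\,\mathbf 1\{\Phi_t(x)\ne\Theta^*_t(x)\}.$$
Lemma 2.1(iii) gives $\mathbb E\|\ell-\ell^{\Theta^*,\mu}\|_T\le C\Delta$. Conditioning on $\mu$ and using (Con), we also get $\mathbb E\|\mu-\ell^{\Theta^*,\mu}\|_T\le C\Delta$. Hence $\mathbb E\|\mu-m^\Phi\|_T\le C\Delta$ by Lemma 2.1(ii). Applying (4.1) to $\psi^{m^\Phi}$ and using Lemma 2.1(i), we find
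$$\operatorname{Reg}(\rho)\le C\Delta.\tag{6.8}$$

*Step 3: reduction to near ties.* Put $\delta=\sigma^{1/2}h^{1/4}\in[\sqrt h,1]$. Call $t$ a *$\delta$-tie at $(m,v)$* if
$$|H_t(x,m,a,v)-H_t(x,m,b,v)|\le\delta\quad\text{for some }x\text{ and some }a\ne b.$$
If $t$ is not a $\delta$-tie at $(\mu_t,Y_t)$, then every action other than $\Theta_t^*(x)$ has $g_t>\delta$. By (6.7),
$$\Delta\le C\sqrt h/\delta+h\,\mathbb E\,\#\{t:\ t\text{ is a }\delta\text{-tie at }(\mu_t,Y_t)\}.$$

Divide the periods into consecutive blocks of length $n=\lceil\delta/\sqrt h\rceil$, the last one possibly shorter. Let $s(t)$ be the first period of the block containing $t$, and put $W_t=\sum_{k=s(t)}^{t-1}Z_k$. We have $nh\le2\delta$ and $Y_t-Y_{t-1}=Z_{t-1}-hH^*_t(\cdot,\mu_t,Y_t)$. Therefore
$$\|\mu_t-\mu_{s(t)}\|+|Y_t-Y_{s(t)}|\le C\delta+|W_t|.$$
By Chebyshev's inequality, orthogonality and Proposition 5.1,
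$$h\sum_t\mathbb P(|W_t|>\delta)\le\frac{hn}{\delta^2}\sum_k\mathbb E|Z_k|^2\le C\sqrt h/\delta.$$

Choose a $\delta$-net $\mathcal N$ of $\mathcal P(\mathcal X)\times\mathcal V$, independent of $\zeta$, with $\log|\mathcal N|\le C\log(2/h)$. On $\{|W_t|\le\delta\}$, a $\delta$-tie at $(\mu_t,Y_t)$ is a $C_2\delta$-tie at the net point nearest to $(\mu_{s(t)},Y_{s(t)})$. The constant $C_2$ does not depend on $\zeta$ or $\rho$. For each block $B$, let
$$N_B=\max_{(m,v)\in\mathcal N}\#\{t\in B:\ t\text{ is a }C_2\delta\text{-tie at }(m,v)\}.$$
Together with (6.8), these estimates give
$$\operatorname{Reg}(\rho)\le\Xi:=C\Big(\sqrt h/\delta+h\sum_BN_B\Big).$$
The right-hand side depends only on $\zeta$.

*Step 4: near ties are rare.* For fixed $(m,v)$, the events "$t$ is a $C_2\delta$-tie at $(m,v)$" are independent over $t$. Each has probability at most $p=C\delta/\sigma$. Thus $\mathbf E\,e^{N_B}\le|\mathcal N|\,e^{2p|B|}$, and Jensen's inequality yields
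$$\mathbf E N_B\le\log|\mathcal N|+2p|B|.$$
There are at most $T/n+1$ blocks, so
$$\mathbf E\,\Xi\le C\frac{\sqrt h}{\delta}\log\frac2h+C\frac\delta\sigma.$$
Both $\sqrt h/\delta$ and $\delta/\sigma$ equal $(h/\sigma^2)^{1/4}$. ∎

**Remark 6.5.** The perturbation may vanish with the time step; for example, one can take $\sigma=h^{1/4}$. We do not claim that the exponent in Theorem 6.4 is optimal. Neither theorem needs non-degenerate dynamics or the conditions (R1) and (R2) of [3].

## 7. Two-state examples

Let $\mathcal X=\{-1,1\}$, $\Gamma\subset[-1,1]$, $T\ge4$ and $h=1/T$, and let $\mathfrak m_0$ be uniform. A player in state $x$ who chooses $a$ switches state with probability $h(1-xa/2)$. The mean of her next state is $\lambda x+ha$, where $\lambda=1-2h$.

Write $\mathrm M(m)$ for the mean of a measure $m$, and put $M=(\mathrm M(\mu_t))_{t=1}^T$. For $a=(a_0,\dots,a_{T-1})$, define
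$$(La)_t=h\sum_{s<t}\lambda^{t-1-s}a_s,\qquad t=1,\dots,T.$$
If $a$ is the sequence of actions played under any modification, then
$$\mathbb E[X_t\mid\Phi,\mu]=(L\,\mathbb E[a\mid\Phi,\mu])_t.\tag{7.1}$$
Moreover, $\mathbb E[a_t\mid\Phi,\mu]$ is $\mathcal G_t$-measurable. It is $\sigma(\Phi)$-measurable if the modification is restricted.

### 7.1. Quadratic costs

Take $\Gamma=[-1,1]$, a parameter $\theta>0$, and
$$f_t(x,m,a)=\tfrac12a^2-\theta x\,\mathrm M(m),\qquad F(x,m)=-\theta hx\,\mathrm M(m).$$
Assumptions (A1) and (A2) hold uniformly in $T$. Call a solution *interior* if its recommended actions lie in $(-1,1)$ almost surely. Let $s_{\min}$ and $s_{\max}$ be the extreme eigenvalues of $S=\theta LL^\top$. This matrix maps a flow of means to the flow of means of the unconstrained best response.

**Proposition 7.1.**

*(i) There is an interior solution against restricted deviations that is not a lottery if and only if $s_{\max}>1$. In that case, there is one with regret $(s_{\max}-1)/(8\theta)$.*

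*(ii) There is an interior correlated solution that is not a lottery if and only if $s_{\min}>1$.*

*(iii) We have $s_{\max}\ge\theta/16$ and $\theta h^2/4\le s_{\min}\le\theta h^2$.*

*Proof.* By (7.1), the expected cost is $h\,\mathbb E[\frac12|a|^2-\theta\,a\cdot L^\top M]$. The unique optimal action at time $t$ is therefore the projection onto $[-1,1]$ of $\theta\,\mathbb E[(L^\top M)_t\mid\mathcal G_t]$. For restricted deviations, $\sigma(\Phi)$ replaces $\mathcal G_t$. Both states have positive conditional probability at all times. So recommendations in a solution do not depend on the state, and we regard $\Phi$ as a vector in $\mathbb R^T$.

Put $\hat M=(\theta L^\top)^{-1}\Phi$ and $e=M-\hat M$. Condition (Con) reads
$$\mathbb E[\hat M\mid M]=S^{-1}M.\tag{7.2}$$
For interior $\Phi$, optimality against restricted deviations reads $\mathbb E[e\mid\hat M]=0$. Optimality against progressive deviations reads $\mathbb E[(L^\top e)_t\mid\mathcal G_t]=0$ for all $t$. Since $(L^\top e)_t=he_{t+1}+\lambda(L^\top e)_{t+1}$, with $(L^\top e)_T:=0$, this is equivalent to
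$$\mathbb E[e_{t+1}\mid\hat M,e_1,\dots,e_t]=0,\qquad t=0,\dots,T-1.\tag{7.3}$$
An interior $\Phi$ is optimal against the realized flow exactly when $e=0$. Thus an interior solution is a lottery if and only if $e=0$ almost surely.

*Necessity.* Let $\Sigma=\mathbb E[MM^\top]$ and $Q=\mathbb E[ee^\top]$. For both kinds of deviation, $\mathbb E[e\hat M^\top]=0$. Hence (7.2) gives
$$Q=(I-S^{-1})\Sigma.$$
If $s_{\max}\le1$, then $\operatorname{tr}Q\le0$, so $e=0$.

Now assume (7.3), so that $Q$ is diagonal. Since $Q$ is symmetric, $\Sigma$ commutes with $S^{-1}$, and hence so does $Q$. The matrix $A=hL^{-1}$ is bidiagonal, with entries $1$ and $-\lambda$. So $S^{-1}=(\theta h^2)^{-1}A^\top A$ is tridiagonal, with non-zero entries next to the diagonal. A diagonal matrix commuting with it must be scalar, so $Q=cI$.

If $e$ is not almost surely zero, then $c>0$. For a unit eigenvector $y$ of $S$ with eigenvalue $s$, we have $c=(1-1/s)\,y^\top\Sigma y$. This forces $s>1$.

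*Sufficiency in (i).* Let $s=s_{\max}>1$ and $Sy=sy$, with $h|y|^2=1$. Take fair random signs $\xi,\xi'$ with $\mathbb E[\xi\xi']=s^{-1/2}$, and set
$$M=\frac{\xi\,y}{2\theta},\qquad\hat M=\frac{\xi'\,y}{2\theta\sqrt s}.$$
Then (7.2) holds and $\mathbb E[e\mid\hat M]=0$. The entries of $L^\top y$ are bounded by $h\sum_t|y_t|\le1$. So $\Phi$ and the best response $\theta L^\top M$ have entries in $[-\frac12,\frac12]$, and $M=L\,\mathbb E[\Phi\mid M]$ is a valid flow of means. The regret equals
$$\frac h2\,\mathbb E|\theta L^\top e|^2=\frac{s-1}{8\theta}.$$

*Sufficiency in (ii).* Let $(\omega,\omega')$ be uniform on the unit sphere of $\mathbb R^T\times\mathbb R^T$. Set
$$\hat M=\eta\,(S-I)^{-1/2}\omega,\qquad e=\eta\,\omega',\qquad M=\hat M+e.$$
For small $\eta>0$, the recommendations are interior and $M$ is a valid flow of means. Invariance under changes of sign of the coordinates gives (7.3).

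Because $S^{-1}\big((S-I)^{-1}+I\big)=(S-I)^{-1}$, the vectors $\hat M-S^{-1}M$ and $M$ are uncorrelated. As linear functions of $(\omega,\omega')$, they therefore have orthogonal row spaces. Some orthogonal map of the sphere thus fixes $M$ and changes the sign of $\hat M-S^{-1}M$. This proves (7.2).

*Proof of (iii).* The average entry of $L(1,\dots,1)^\top$ is $\frac1{2T}\sum_{t=1}^T(1-\lambda^t)\ge\frac14$. So the operator norm of $L$ is at least $\frac14$. The operator norm of $A$ lies in $[1,2]$. ∎

For $\theta=32$, there are thus solutions against restricted deviations with regret at least $1/256$ for every $T\ge4$. By Theorem 6.1, all correlated solutions of the same game are lotteries once $T$ is large. Part (ii) shows that the smallness condition on $h$ cannot be dropped.

### 7.2. Two actions

We now take $\Gamma=\{-1,1\}$ and $T=2n$. With $G(z)=\min\{1,6\max(z,0)\}$, let
$$f_t(x,m,a)=\tfrac12\lambda^{T-1-t}a\,\mathbf 1_{\{t<n\}},\qquad F(x,m)=-x\,G(\mathrm M(m)).$$
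Assumption (A1) holds uniformly in $T$.

**Proposition 7.2.** *For every $n\ge2$, this game has a correlated solution with regret at least $3/128$. The same is true with $\Gamma=[-1,1]$.*

*Proof.* By (7.1), the expected cost is
$$h\,\mathbb E\sum_t\lambda^{T-1-t}a_t\Big(\tfrac12\mathbf 1_{\{t<n\}}-G(M_T)\Big).$$
Let $\varphi^\pm$ play $-1$ for $t<n$ and $\pm1$ for $t\ge n$. With probability $1/4$, the mediator recommends $\varphi^+$ to everybody. Otherwise, he recommends each of $\varphi^\pm$ to half of the population. Let $\mu$ be the resulting flow, so that (Con) holds.

Put $\beta=\lambda^n\in[\frac14,\frac1e]$. In the first scenario, $M_T=(1-\beta)^2/2>1/6$, so $G(M_T)=1$. In the second, $M_T<0$, so $G(M_T)=0$. The two flows agree up to time $n$.

For $t<n$, the conditional mean of $G(M_T)$ is $2/5$ after recommendation $\varphi^+$ and $0$ after $\varphi^-$. In both cases, $-1$ is optimal. For $t\ge n$, the action $+1$ is always optimal, and so is $-1$ after recommendation $\varphi^-$. This proves (Opt).

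In the first scenario, playing $+1$ before time $n$ would save $\beta(1-\beta)/2$. The regret is therefore $\beta(1-\beta)/8\ge3/128$. ∎

Thus the perturbation in Theorem 6.4 cannot be omitted, and strong convexity in Theorem 6.1 cannot be weakened to convexity.

**Remark 7.3.** Theorem 6.4 also fails against restricted deviations. Take $\Gamma=\{-1,1\}$, $f=0$ and $F(x,m)=-x\,\mathrm M(m)$. The mediator tosses a fair sign. He recommends the constant action equal to this sign to three quarters of the population, and the opposite action to the rest.

Put $c=(1-\lambda^T)/2\ge2/5$. Then $\mathbb E[M_T\mid\Phi]$ is $c/4$ times the recommended action. In the control problem of a player who knows only $\Phi$, the other action has $g_t=\frac c2\lambda^{T-1-t}\ge\frac1{80}$ at every time and state. The perturbation changes these gaps by at most $C\sigma$. So, for $\sigma$ below a constant independent of $T$, this is a solution against restricted deviations in every perturbed game. Its regret is at least $c^2/4-2\sigma$.

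## Appendix A. Auxiliary results

*Proof of Lemma 2.1.* Let $P_t^{\varphi,m}$ be the stochastic matrix with rows $\delta_x+hq_t(x,m_t,\varphi_t(x))$. Then
$$\ell_{t+1}-\ell^{\psi,m'}_{t+1}=(\ell_t-\ell^{\psi,m'}_t)P_t^{\psi,m'}+\ell_t(P_t^{\varphi,m}-P_t^{\psi,m'}).$$
Stochastic matrices do not increase the $\ell^1$-norm, so
$$\|\ell_t-\ell_t^{\psi,m'}\|\le h\sum_{s<t}\sum_x\ell_s(x)\,\|q_s(x,m_s,\varphi_s(x))-q_s(x,m'_s,\psi_s(x))\|.$$
Taking $m'=m$ gives (iii). Taking $\psi=\varphi$ gives the bound on $j$ in (i). Taking $\psi=\varphi$ and $m'=m^\varphi$ gives
$$\|m_t-m_t^\varphi\|\le\|m-\ell\|_T+Kh\sum_{s<t}\|m_s-m^\varphi_s\|,$$
and (ii) follows from Gronwall's lemma. The bound on $u$ in (i) follows from Gronwall's lemma and the Lipschitz continuity of $H^*$.

For (iv), sum over $t$ the identity
$$h\sum_x\ell_t(x)f_t+\ell_{t+1}\cdot V_{t+1}-\ell_t\cdot V_t=h\sum_x\ell_t(x)g_t+\ell_{t+1}\cdot(V_{t+1}-Y_t),$$
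where $f_t$ is evaluated at $(x,m_t,\varphi_t(x))$ and $g_t$ at $(x,m_t,\varphi_t(x),Y_t)$. ∎

**Lemma A.1.** *Fix a game satisfying (A1). Let $\Theta(\varphi,m)\in\mathcal R$ be continuous, with $\Theta_t$ depending only on $(\varphi,m^{(t)})$. Suppose that player $i$ uses $\Theta(\Phi^i,\mu^{i,N})$ and the others follow their recommendations. Put $m=m^{\pi^N}$, where $\pi^N=\frac1N\sum_k\delta_{\Phi^k}$. Then $\mathbb E\|\mu^{i,N}-m\|_T\to0$, and the cost of player $i$ equals $\mathbb E\,j(\Theta(\Phi^i,m),m)+o(1)$. Both limits are uniform in $i$ and $\gamma^N$.*

*Proof.* Condition on the recommendations. Let $\bar X^k$ be independent chains that move against the flow $m$. They use $\Phi^k$ for $k\ne i$, and $\Theta(\Phi^i,m)$ for $k=i$. Start $\bar X^k$ at $X^k_0$. At each step, couple the transitions of $X^k$ and $\bar X^k$ maximally, independently over $k$.

By independence and the definition of $m$, the empirical measure of the $\bar X^k_t$ is within $CN^{-1/2}$ of $m_t$ in mean. Put $p_t=\frac1N\sum_{k\ne i}\mathbb P(X^k_t\ne\bar X^k_t)$. Then, for every $k$,
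$$\mathbb E\|\mu_t^{k,N}-m_t\|\le C(p_t+N^{-1/2}),\qquad p_{t+1}\le p_t+Ch(p_t+N^{-1/2}).$$
As $p_0=0$, we get $p_t\le CN^{-1/2}$. Since $T$ is fixed, the first claim follows.

Uniform continuity of $\Theta$ and $q$ now gives $\mathbb P(X^i\ne\bar X^i)\to0$. Uniform continuity of $\Theta$, $f$ and $F$ then gives the second claim. ∎
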